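# On the identification of the optimal partition for semidefinite optimization with generic constraint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad-Nezhad and Terlaky showed how to approximate the optimal partition of a semidefinite optimization problem of order $n$ from a solution near the central path. In their theorem the vanishing eigenvalues are $O(\mu^\gamma)$ with $\gamma\ge 2^{1-n}$, and exponentially small exponents do occur. We prove that almost every choice of the constraint matrices gives $\gamma\ge 2^{-\beta\sqrt n-2}$, where $\beta=2.7196\ldots$, simultaneously for all right-hand sides and objectives satisfying the interior point condition. Strict complementarity is not assumed, and each additional arbitrary constraint costs at most a factor of two. For a suitable number of constraints, the bound is attained up to an absolute constant factor on an open set of constraint matrices. We also show that, for almost all constraint matrices, the data requiring $\gamma<2^{-j}$ have codimension greater than $j^3/8$.

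**Keywords.** Semidefinite optimization; Optimal partition; Degree of singularity; Central path; Genericity

## 1. Introduction

We consider the pair of semidefinite optimization (SDO) problems

$$(P)\quad \min\{C\bullet X\mid \mathcal A(X)=b,\ X\succeq0\},\qquad (D)\quad \max\Big\{b^Ty\ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},$$

where $C,A^1,\dots,A^m$ are real symmetric matrices of order $n$ and $\mathcal A(X)=(A^i\bullet X)_{i=1}^m$. Two standard assumptions are in force.

**Assumption 1.** The matrices $A^i$ are linearly independent.

**Assumption 2** (interior point condition). There is a feasible $(X,y,S)$ with $X,S\succ0$.

For each $\mu>0$ there is then a unique feasible $(X^\mu,y^\mu,S^\mu)$ with $X^\mu S^\mu=\mu I$, and these solutions form the central path. For $\xi\ge1$, its neighborhood $\mathcal W(\xi)$ consists of the feasible solutions with $X,S\succ0$ and $\lambda_{\max}(XS)\le\xi\lambda_{\min}(XS)$. For any feasible solution we put $\mu=X\bullet S/n$.

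Let $\mathcal B$ and $\mathcal N$ be the ranges of primal and dual optimal matrices of maximum rank, and let $\mathcal T=(\mathcal B+\mathcal N)^\perp$. These orthogonal subspaces, of dimensions $n_{\mathcal B},n_{\mathcal N},n_{\mathcal T}$, form the *optimal partition*. Strict complementarity means $n_{\mathcal T}=0$.

### 1.1. Motivation and related works

Mohammad-Nezhad and Terlaky (2018, Theorems 3.8, 3.9 and 4.3) proved that the eigenvalues associated with $\mathcal T$ lie between constant multiples of $\mu^{1-\gamma}$ and $\mu^\gamma$, where $\gamma\ge2^{1-n}$. They deduced a threshold on $\mu$ below which the eigenvectors approximating the three subspaces can be told apart. The resulting iteration bound is proportional to $1/\gamma$.

The exponent comes from the error bound of Sturm (2000). It is halved at each step of facial reduction (Borwein and Wolkowicz 1981). Sremac et al. (2021) gave the corresponding bounds for individual eigenvalues, and Basu and Mohammad-Nezhad (2022) bounded the rate of convergence to the limit point. The examples of Sturm (2000) and de Klerk (2002, Example 3.3) show that $\log_2(1/\gamma)$ can be linear in $n$. Pataki (2026) parametrized the problems without strict complementarity and asked how common such behavior is.

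At the other extreme, strict complementarity holds for generic data (Alizadeh et al. 1997; Pataki and Tunçel 2001), and Tang and Lim (2026) decide randomly perturbed feasibility problems in expected polynomial time. These results do not cover a problem whose $b$ and $C$ are chosen after $\mathcal A$. That situation arises in parametric SDO, where the degenerate parameter values are of particular interest.

We fix $\mathcal A$ and ask for the worst exponent over all $(b,C)$. The closest question known to us is that of Tanigawa (2017), who studied the worst degree of singularity over all right-hand sides for matrix completion on a fixed graph. We know of no earlier bound sublinear in $n$ for generic $\mathcal A$ and unrestricted $m$.

### 1.2. Contributions

Define

$$\phi(r)=\int_0^r x\min\{x,1-x\}\,dx,\qquad \beta^{-2}=\max_{0<r\le1}\frac{\phi(r)}r .$$

For $r\le\frac12$ the quotient is at most $\frac1{12}$. For $r\ge\frac12$ it is the concave function $\frac r2-\frac{r^2}3-\frac1{24r}$. Its maximizer $r_*=0.8388\ldots$ is the real root of $16r^3-12r^2-1$, and

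$$\beta^{-2}=\phi(r_*)/r_*=r_*(1-r_*),\qquad \beta=2.7196\ldots \tag{1}$$

Under Assumptions 1 and 2 we prove the following.

- For almost every $\mathcal A$ and all $(b,C)$, the identification theorem holds with $\gamma\ge2^{-\beta\sqrt n-2}$. With $s$ further arbitrary constraints, $\gamma\ge 2^{-\beta\sqrt n-s-2}$ (Theorem 3.7).
- The constant $\beta$ is optimal. The worst value of $\log_2(1/\gamma)$ that occurs on a set of maps $\mathcal A$ of positive measure, maximized over $m$, is $\beta\sqrt n+O(1)$. If $m'=\min\{m,\,n(n+1)/2-m\}$ satisfies $m'/n\to\infty$, this worst value is $(2+o(1))(n-\sqrt{2m'})^{1/2}$ (Theorem 4.3).
- For almost every $\mathcal A$, the exponent $2^{-j}$ is valid outside a set of pairs $(b,C)$ of codimension greater than $j^3/8$ (Theorem 3.8).

"Almost every" refers to Lebesgue measure on tuples of symmetric matrices, so sparse and block diagonal families may be exceptional. The improvement concerns the exponent. The multiplicative constants still depend on $(\mathcal A,b,C)$.

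### 1.3. Organization of the paper

Section 2 recalls how facial reduction controls the eigenvalues. Section 3 bounds the number of reduction steps and proves the identification theorem. Section 4 gives the matching lower bounds, and Section 5 concludes.

### 1.4. Notation

We write $t(k)=k(k+1)/2$ and $x_+=\max\{x,0\}$. The space of symmetric matrices is $\mathbb S^n$, and $\|\cdot\|$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. The $i$th largest eigenvalue is $\lambda_{[i]}$, with $\lambda_{[n+1]}=0$. For a subspace $U\subseteq\mathbb R^n$, $\Pi_U$ is the orthogonal projector onto $U$, and $\mathbb S(U)$ is the space of symmetric matrices with range in $U$. A *flag* is a strictly increasing sequence of subspaces.

We use the standard dimension formulas for images and fibers of semialgebraic maps (Bochnak et al. 1998). A semialgebraic set of positive codimension is nowhere dense and has measure zero.

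## 2. The optimal partition and facial reduction

Let $\mathcal L=\operatorname{Ker}\mathcal A$. Let $\sigma>0$ be the largest number such that some optimal pair $(X^*,S^*)$ of maximum ranks has all its positive eigenvalues at least $\sigma$, and fix such a pair. This is the condition number of Mohammad-Nezhad and Terlaky (2018).

The feasible matrices are the positive semidefinite members of $X^*+\mathcal L$ and $S^*+\mathcal L^\perp$. Exchanging $(P)$ and $(D)$ therefore exchanges $\mathcal L$ with $\mathcal L^\perp$ and $\mathcal B$ with $\mathcal N$. Every feasible solution satisfies $n\mu=X\bullet S^*+X^*\bullet S$, so

$$\Pi_{\mathcal N}\bullet X\le n\mu/\sigma,\qquad \Pi_{\mathcal B}\bullet S\le n\mu/\sigma. \tag{2}$$

**Definition 2.1.** A *primal chain* of length $e$ is a flag $\mathcal B=U_0\subset\dots\subset U_e=\mathcal N^\perp$ with matrices $Y_1,\dots,Y_e\in\mathcal L^\perp$ such that the quadratic form $Y_j$, restricted to $U_j$, is positive semidefinite with null space $U_{j-1}$. Dual chains are defined symmetrically. We denote the shortest lengths by $d_P$ and $d_D$, and put $d=\max\{d_P,d_D\}$.

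A chain records the facial reduction steps that follow the first one, which is supplied by $S^*$. Since $(\mathcal L\cap\mathbb S(U))^\perp=\mathcal L^\perp+\mathbb S(U)^\perp$, we have

$$Z\in\mathbb S(U),\ \ Z\perp\mathcal L\cap\mathbb S(U)\quad\Longrightarrow\quad Z=\Pi_UY\Pi_U\ \text{ for some }Y\in\mathcal L^\perp. \tag{3}$$

To see that chains exist, let $\mathcal B\subsetneq U\subseteq\mathcal N^\perp$. A feasible matrix with range in $U$ is optimal, so no member of $X^*+(\mathcal L\cap\mathbb S(U))$ is positive definite on $U$. Separation gives a nonzero $Z\succeq0$ as in (3) with $Z\bullet X^*=0$. Its null space in $U$ is a smaller subspace containing $\mathcal B$, and we repeat.

Fix shortest primal and dual chains. Scale each $Y_j$ so that its least positive eigenvalue on $U_j$ is one, and let $\chi\ge1$ bound all the norms $\|Y_j\|$. Let $R$ bound the traces of $X$ and $S$ over the feasible solutions with $n\mu\le1$, a bounded set by Assumption 2. Put

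$$c=\max\{9\chi^2R,\ 1/\sigma\}.$$

The next lemma is the argument of Sturm (2000), with the constants retained.

**Lemma 2.2.** *Every feasible solution with $n\mu\le1$ satisfies*

$$(I-\Pi_{\mathcal B})\bullet X\le c(n\mu)^{2^{-d}},\qquad (I-\Pi_{\mathcal N})\bullet S\le c(n\mu)^{2^{-d}}.$$

*Proof.* Write $\Pi_j=\Pi_{U_j}$ and $\tau_j=(I-\Pi_j)\bullet X$. Since $Y_j\bullet X=Y_j\bullet X^*=0$,

$$\tau_{j-1}-\tau_j\le Y_j\bullet(\Pi_jX\Pi_j-X)\le2\chi\|X(I-\Pi_j)\|\le2\chi\sqrt{R\tau_j}.$$

As $\tau_j\le R$, this gives $\tau_{j-1}\le\sqrt{c\,\tau_j}$. By (2), $\tau_{d_P}\le cn\mu$. Induction proves the first inequality, and the second is symmetric. ∎

## 3. On the identification of the optimal partition for generic constraint matrices

We show that a shortest chain forces $\mathcal L$ into a special position relative to the spaces $\mathbb S(U_j)$. For a long chain, this imposes more conditions than the choice of a flag can satisfy.

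### 3.1. The steps of a shortest chain

For a subspace $\mathcal K\subseteq\mathbb S^n$ and a subspace $U\subseteq\mathbb R^n$, define

$$\nu(U)=\dim(\mathcal K\cap\mathbb S(U)),\qquad \rho(U)=\operatorname{codim}(\mathcal K+\mathbb S(U)).$$

As $U$ grows, $\nu$ is nondecreasing and $\rho$ is nonincreasing. Moreover,

$$\nu(U)-\rho(U)=t(\dim U)-\operatorname{codim}\mathcal K. \tag{4}$$

Call a step $U\subset U'$ *mixed* if both $\nu$ and $\rho$ change. Let $h(\mathcal K)$ be the largest number of steps in a flag of nonzero subspaces all of whose steps are mixed.

**Lemma 3.1.** *For every $(b,C)$ satisfying Assumption 2, all steps of a shortest primal chain, except possibly $U_0\subset U_1$, are mixed for $\mathcal L$. Hence $d_P\le h(\mathcal L)+1$ and $d_D\le h(\mathcal L^\perp)+1$.*

*Proof.* Let $1\le j<d_P$. The matrix $Y_{j+1}$ is orthogonal to $\mathcal L+\mathbb S(U_j)$ but not to $\mathbb S(U_{j+1})$. Thus $\rho(U_{j+1})<\rho(U_j)$.

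Suppose that $\nu(U_{j+1})=\nu(U_j)$, that is, $\mathcal L\cap\mathbb S(U_{j+1})=\mathcal L\cap\mathbb S(U_j)$. The matrix $Z=\Pi_jY_j\Pi_j\succeq0$ is orthogonal to this space. By (3), some $Y\in\mathcal L^\perp$ agrees with $Z$ as a form on $U_{j+1}$. Then $Y+Y_{j+1}$ is positive semidefinite on $U_{j+1}$, with null space $U_j\cap\operatorname{Ker}Z=U_{j-1}$. We could therefore omit $U_j$ from the chain, a contradiction. ∎

**Lemma 3.2.** *If $\mathcal K\subseteq\mathcal K'$ and $\dim(\mathcal K'/\mathcal K)=s$, then $|h(\mathcal K)-h(\mathcal K')|\le s$.*

*Proof.* The difference $\nu'(U)-\nu(U)$ is the dimension of the image of $\mathcal K'\cap\mathbb S(U)$ in $\mathcal K'/\mathcal K$. It is nondecreasing in $U$ and lies in $[0,s]$, so it changes on at most $s$ steps of a flag. By (4), each other step is mixed for both subspaces or for neither. Merging a mixed step with an adjacent step gives a mixed step, and the claim follows. ∎

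### 3.2. Subspaces in general position

For a flag $U_0\subset\dots\subset U_l$, write $k_i=\dim U_i$, $\nu_i=\nu(U_i)$ and $\rho_i=\rho(U_i)$. Put

$$\alpha=\nu_0\rho_0+\sum_{i=1}^l(\nu_i-\nu_{i-1})\rho_i .$$

The flags with these dimensions form a manifold of dimension $f=\sum_{i=0}^lk_i(k_{i+1}-k_i)$, where $k_{l+1}=n$. We will use

$$f\le nk_l-t(k_l),\qquad f\le k_l(n-k_0). \tag{5}$$

The first bound is the value of $f$ for the dimensions $1,2,\dots,k_l$.

**Lemma 3.3.** *Fix a flag and the values $\nu_0,\dots,\nu_l$. In the Grassmannian of subspaces of $\mathbb S^n$ of a given codimension, the subspaces with these values form a semialgebraic set of codimension at least $\alpha$.*

*Proof.* This is the usual count for a Schubert condition. Write $\mathcal K$ as the kernel of a surjective map $\Phi:\mathbb S^n\to\mathbb R^{\operatorname{codim}\mathcal K}$. All fibers of $\Phi\mapsto\mathcal K$ have the same dimension, so we may count conditions on $\Phi$.

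Choose $\Phi$ successively on $\mathbb S(U_0),\mathbb S(U_1),\dots$, with $U_{-1}=\{0\}$. At stage $i$, the induced map from $\mathbb S(U_i)/\mathbb S(U_{i-1})$ to the quotient of the target by $\Phi(\mathbb S(U_{i-1}))$ is arbitrary. It must have a kernel of dimension $\nu_i-\nu_{i-1}$ and a cokernel of dimension $\rho_i$. Such maps have codimension $(\nu_i-\nu_{i-1})\rho_i$. Summing over $i$ proves the claim. ∎

**Definition 3.4.** A subspace $\mathcal K$ is *in general position* if $\alpha\le f$ for every flag.

There are finitely many choices of the integers $k_i$ and $\nu_i$. For a choice with $\alpha>f$, Lemma 3.3 shows that the subspaces realizing it on some flag have codimension at least $\alpha-f>0$. Consequently, **for almost every $\mathcal A$, both $\mathcal L$ and $\mathcal L^\perp$ are in general position.** For a flag with one member of dimension $k$, general position says

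$$\nu(U)\rho(U)\le k(n-k). \tag{6}$$

**Lemma 3.5.** *Suppose that all steps of $U_0\subset\dots\subset U_h$ are mixed. Put $\delta_i=t(k_i)-t(k_{i-1})$ and $w_i=\min\{i-1,h-i\}$. For $l\le h$, the initial flag $U_0\subset\dots\subset U_l$ has*

$$\alpha\ge\sum_{i=1}^l w_i(\delta_i-1).$$

*Proof.* Let $u_i=\nu_i-\nu_{i-1}\ge1$ and $v_i=\rho_{i-1}-\rho_i\ge1$. By (4), $u_i+v_i=\delta_i$. Using $\rho_i\ge\sum_{j>i}v_j$ and $u_iv_j\ge u_i+(v_j-1)$, we get

$$\alpha\ge\sum_{i=1}^l\sum_{j=i+1}^hu_iv_j\ge\sum_{i=1}^l\big[(h-i)u_i+(i-1)(v_i-1)\big]\ge\sum_{i=1}^lw_i(\delta_i-1).\qquad∎$$

For later use, note that

$$w_i=w_{h+1-i},\qquad \sum_{i=1}^hw_i\ge h(h-2)/4. \tag{7}$$

**Theorem 3.6.** *If $\mathcal K\subseteq\mathbb S^n$ is in general position, then $h(\mathcal K)\le\beta\sqrt n+1$.*

*Proof.* Take a flag of nonzero subspaces with $h$ steps, all mixed. Put $e=h+1$ and suppose that $e>\beta\sqrt n+2$. Let $l=\lfloor r_*e\rfloor\le h$ and $W_i=\min\{i,e-i\}$, so that $W_i=w_i+1$ for $1\le i\le h$. Combine Lemma 3.5 with $\alpha\le nk_l-t(k_l)$, and add $\sum_{i=1}^l(\delta_i-1)\le t(k_l)$. This gives

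$$\sum_{i=1}^lW_i(\delta_i-1)\le nk_l. \tag{8}$$

Set $\epsilon_0=k_0-1$ and $\epsilon_i=k_i-k_{i-1}-1$ for $i\ge1$. These numbers are nonnegative, and $k_i=i+1+\sum_{j\le i}\epsilon_j$. Since $\delta_i$ is the sum of the integers in $(k_{i-1},k_i]$, we have $\delta_i\ge k_i+i\epsilon_i$. Substitution in (8) yields

$$G+\sum_{j=0}^l\epsilon_j\Big(jW_j+\sum_{i=j}^lW_i-n\Big)\le n(l+1),\qquad G:=\sum_{i=1}^liW_i. \tag{9}$$

We first bound $G$. The function $x\min\{x,e-x\}$ is unimodal on $[0,e]$, with maximum $e^2/4$. Its integral over $[0,l+1]$ is therefore at most $G+e^2/4$. By (1),

$$G\ge e^3\phi(r_*)-\frac{e^2}4=\frac{e^2}{\beta^2}\Big(r_*e-\frac{\beta^2}4\Big)\ge\frac{(e-2)^2}{\beta^2}(r_*e+1)>n(l+1).$$

The middle inequality is equivalent to $(4r_*-1-\beta^2/4)e^2+4(1-r_*)e\ge4$. It holds because the leading coefficient exceeds $1/2$ and $e>4$.

Next, every coefficient of $\epsilon_j$ in (9) is positive. If $j<e/2$, then $jW_j\ge\sum_{i<j}W_i$, so

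$$jW_j+\sum_{i=j}^lW_i\ge\sum_{i=1}^lW_i\ge G/l>n.$$

If $e/2\le j\le l$, then $jW_j=j(e-j)\ge r_*(1-r_*)e^2=e^2/\beta^2>n$. These estimates contradict (9). ∎

### 3.3. Approximation of the optimal partition

We can now state the main result. Its hypothesis holds for almost every choice of the $m-s$ distinguished matrices and does not involve $b$ or $C$.

**Theorem 3.7.** *Suppose that $m-s$ of the matrices $A^i$ span a subspace $\mathcal Y$ such that $\mathcal Y$ and $\mathcal Y^\perp$ are in general position. Then, for every $(b,C)$ satisfying Assumption 2,*

$$\gamma:=2^{-d}\ \ge\ 2^{-\beta\sqrt n-s-2}.$$

*Every $(X,y,S)\in\mathcal W(\xi)$ with $n\mu\le1$ satisfies*

$$\lambda_{[i]}(X)\ge\frac\sigma{n\xi},\qquad\lambda_{[n+1-i]}(S)\le\frac{n\mu}\sigma\qquad(1\le i\le n_{\mathcal B}), \tag{10}$$

$$\lambda_{[i]}(S)\ge\frac\sigma{n\xi},\qquad\lambda_{[n+1-i]}(X)\le\frac{n\mu}\sigma\qquad(1\le i\le n_{\mathcal N}), \tag{11}$$

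$$\frac{\mu}{c\,\xi(n\mu)^\gamma}\le\lambda_{[i]}(X),\ \lambda_{[n+1-i]}(S)\le c(n\mu)^\gamma\qquad(n_{\mathcal B}<i\le n_{\mathcal B}+n_{\mathcal T}). \tag{12}$$

*If, moreover,*

$$\mu<\frac1n\Big(\frac{\sigma}{cn\xi}\Big)^{1/\gamma}, \tag{13}$$

*then exactly $n_{\mathcal B}$ eigenvalues of $X$ and exactly $n_{\mathcal N}$ eigenvalues of $S$ are at least $\sigma/(n\xi)$. The spans $\mathcal B'$ and $\mathcal N'$ of the corresponding eigenvectors satisfy*

$$\|\Pi_{\mathcal B'}-\Pi_{\mathcal B}\|_2^2,\ \ \|\Pi_{\mathcal N'}-\Pi_{\mathcal N}\|_2^2\ \le\ \frac{cn\xi}\sigma(n\mu)^\gamma .$$

*Proof.* The inclusions $\mathcal Y\subseteq\mathcal L^\perp$ and $\mathcal L\subseteq\mathcal Y^\perp$ both have codimension $s$. Lemmas 3.1 and 3.2 and Theorem 3.6 give $d\le\beta\sqrt n+s+2$.

The eigenvalue estimates now follow as in Mohammad-Nezhad and Terlaky (2018). The upper bounds in (10)–(12) come from (2), Lemma 2.2 and the Courant–Fischer theorem. In $\mathcal W(\xi)$ we have $X\succeq(\mu/\xi)S^{-1}$. Hence $\lambda_{[i]}(X)\lambda_{[n+1-i]}(S)\ge\mu/\xi$, which gives the lower bounds.

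Under (13), Lemma 2.2 makes $\lambda_{[n_{\mathcal B}+1]}(X)$ and $\lambda_{[n_{\mathcal N}+1]}(S)$ smaller than $\sigma/(n\xi)$. This proves the two counts. Finally, $\dim\mathcal B'=\dim\mathcal B$ and $\Pi_{\mathcal B'}\preceq(n\xi/\sigma)X$, so

$$\|\Pi_{\mathcal B'}-\Pi_{\mathcal B}\|_2^2=\|(I-\Pi_{\mathcal B})\Pi_{\mathcal B'}\|_2^2\le\frac{n\xi}\sigma(I-\Pi_{\mathcal B})\bullet X.$$

Lemma 2.2 completes this estimate, and the one for $\mathcal N'$ is symmetric. ∎

**Remark 1.** For $\xi>1$, the Dikin-type method stays in $\mathcal W(\xi)$ and reduces the duality gap by a factor $\varepsilon$ within $\lceil\xi n\log(1/\varepsilon)\rceil$ iterations (de Klerk 2002, Theorem 6.1). Started at gap at most one, it reaches (13) in

$$O\big(\xi n\,2^{\beta\sqrt n+s}\log(cn\xi/\sigma)\big)$$

iterations. The corresponding factor in Corollary 4.4 of Mohammad-Nezhad and Terlaky (2018) is bounded only by $2^{n-1}$. Their error bound constant need not equal our $c$. A trace normalization together with generic constraints is covered by $s=1$.

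### 3.4. The codimension of slow instances

**Theorem 3.8.** *For almost every $\mathcal A$ and every integer $j\ge0$, the pairs $(b,C)$ that satisfy Assumption 2 and have $d>j$ lie in a semialgebraic set of codimension greater than $j^3/8$.*

*Proof.* We count the triples $(\mathcal A,b,C)$ with $d_P=e\ge1$. The dual count is symmetric. We have $n_{\mathcal B}\ge1$, since otherwise $b=0$, every dual feasible solution is optimal, and $\mathcal N=\mathbb R^n$.

Such a triple is determined by a shortest chain $U_0\subset\dots\subset U_e$, matrices $X^*\in\mathbb S(U_0)$ and $S^*\in\mathbb S(U_e^\perp)$, a vector $y$, and $\mathcal A$. Indeed, $b=\mathcal A(X^*)$ and $C=S^*+\sum_iy_iA^i$. The flag and the two matrices together have

$$t(n)-\sum_{i=1}^et(\dim U_i-\dim U_{i-1})\le t(n)-e$$

parameters, and $y$ has $m$.

By Lemma 3.1, the flag $U_1\subset\dots\subset U_e$ has $h=e-1$ mixed steps, and its $i$th step has $\delta_i\ge\dim U_{i+1}\ge i+2$. By Lemmas 3.3 and 3.5 and (7), $\mathcal A$ is confined to a set of codimension at least

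$$\sum_{i=1}^hw_i(i+1)=\frac{h+3}2\sum_{i=1}^hw_i\ge\frac{(e+2)(e-1)(e-3)}8 .$$

The triples therefore lie in a semialgebraic set of codimension at least

$$e+\frac{(e+2)(e-1)(e-3)}8>\frac{(e-1)^3}8.$$

For almost every $\mathcal A$, its fiber has at least this codimension. Take the finite union over $j<e\le n$. ∎

**Remark 2.** Fix such an $\mathcal A$ and a $p$-dimensional linear space of directions for $(b,C)$. Almost every translate of this space misses a semialgebraic set of codimension greater than $p$. Every member of such a parametric family that satisfies Assumption 2 thus has $\gamma\ge2^{-\lceil2p^{1/3}\rceil}$, independently of $n$ and $m$.

## 4. On the sharpness of the exponent

For $0<m<t(n)$, let $\Gamma(n,m)$ be the infimum of the numbers $x\ge0$ such that, for almost every $\mathcal A$ and every $(b,C)$ satisfying Assumption 2,

$$\lambda_{[n_{\mathcal B}+1]}(X^\mu)+\lambda_{[n_{\mathcal N}+1]}(S^\mu)=O\big(\mu^{2^{-x}}\big)\qquad(\mu\downarrow0).$$

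Theorem 3.7 gives $\Gamma(n,m)\le\beta\sqrt n+2$, and symmetry gives $\Gamma(n,m)=\Gamma(n,t(n)-m)$. For the lower bounds, we embed the repeated squaring of Sturm's example so that it survives every small perturbation of $\mathcal A$, after $b$ and $C$ are adjusted.

### 4.1. A family of slow instances

Fix integers $a\ge1$ and $a+2\le k<n$. We regard smaller matrices as leading blocks of larger ones. Order the positions $(i,j)$, $1\le i\le j\le k$, by columns:

$$(1,1)<(1,2)<(2,2)<(1,3)<\cdots.$$

Let $E_p$ be the symmetric zero-one matrix of position $p$. Let $J$ be a set of $m$ positions that contains every $(j,j)$ and contains no $(1,j+1)$ with $a<j<k$.

Consider a linear map $\mathcal A_0:\mathbb S^k\to\mathbb R^J$ for which the vectors $\mathcal A_0(E_q)$, $q\in J$, form a basis. Its kernel has a unique basis of the form

$$K_p=E_p-\sum_{q\in J}z_{qp}E_q\qquad(p\notin J).$$

We call $\mathcal A_0$ a *model* if

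$$z_{qp}=0\quad(p<q),\qquad\qquad z_{(j,j),(1,j+1)}\ne0\quad(a<j<k). \tag{14}$$

In the kernel of a model, the last nonzero position of any nonzero matrix lies outside $J$. In particular, it is off the diagonal.

**Lemma 4.1.** *Suppose that the restriction of $\mathcal A$ to $\mathbb S^k$ is a model and that $\mathcal L$ contains a positive definite matrix. Let $b=\mathcal A(I_a)$, and let $C\succeq0$ have kernel $\mathbb R^k$. Then Assumptions 1 and 2 hold, $n_{\mathcal B}=a$, and there is $c_0>0$ such that, for all small $\mu$,*

$$\lambda_{[a+1]}(X^\mu)\ge c_0\,\mu^{2^{-(k-a-1)}}.$$

*Proof.* A model is surjective, which gives Assumption 1. Choose $X^\circ\in\mathcal L$ with $X^\circ\succeq I$. Then $I_a+X^\circ$ is strictly feasible.

The last nonzero position of a positive semidefinite matrix is diagonal. Thus $\mathcal L\cap\mathbb S^k$ contains no nonzero positive semidefinite matrix. By separation and (3), some $Y\in\mathcal L^\perp$ is positive definite on $\mathbb R^k$. Then $C+\varepsilon Y\succ0$ for small $\varepsilon>0$, so Assumption 2 holds.

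The optimal value is zero, and every optimal $X$ lies in $\mathbb S^k$. If $X\notin\mathbb S^a$, the last nonzero position of $X-I_a\in\mathcal L$ would be diagonal. Hence $\mathcal B=\mathbb R^a$.

For $a<j<k$, let $X_j$ be the multiple of $K_{(1,j+1)}$ whose $(j,j)$ entry is one. Set $\theta_{a+1}=\theta$ and $\theta_{j+1}=L\theta_j^2$, where $L$ is a large constant. Let $D=\operatorname{diag}(1,\dots,1,\theta_{a+1},\dots,\theta_k)\in\mathbb S^k$. As $\theta\downarrow0$,

$$D^{-1/2}\Big(I_a+\sum_{a<j<k}\theta_jX_j+\theta_kE_{(k,k)}\Big)D^{-1/2}\longrightarrow I_k+L^{-1/2}\sum_{a<j<k}(X_j)_{1,j+1}E_{(1,j+1)}.$$

Fix $L$ so that this limit is $\succ I_k/2$. For small $\theta$, the matrix

$$X(\theta)=I_a+\sum_{a<j<k}\theta_jX_j+\theta_kX^\circ$$

then satisfies $X(\theta)\succeq D/2$. It is feasible, and $\lambda_{[a+1]}(X(\theta))\ge\theta/2$.

Its objective value $\theta_k\,C\bullet X^\circ$ is a positive constant times $\theta^{2^{k-a-1}}$. Choose $\theta$ so that this value is $\mu$. Since $b^Ty^\mu\ge-n\mu$, we have $S^\mu\bullet X(\theta)\le(n+1)\mu$. As $S^\mu=\mu(X^\mu)^{-1}$, it follows that $X(\theta)\preceq(n+1)X^\mu$, which proves the bound. ∎

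### 4.2. Stability under perturbation of the constraints

Given a model, put $\mathcal L_q=\operatorname{span}\{K_p\mid p<q\}$ and $\mathcal M=\prod_{q\in J}\mathcal L_q$. Let $\mathcal M_r$ be the cone of tuples $(M_q)\in\mathcal M$ whose ranges together span a space of dimension $r$.

**Lemma 4.2.** *If a model satisfies $\dim\mathcal M_r\le r(n-k)$ for $1\le r\le k$, then $\Gamma(n,m)\ge k-a-1$.*

*Proof.* Change the basis of $\mathbb R^J$ so that the $\mathcal A_0(E_q)$ are the unit vectors, and write $\mathcal A_0(X)_q=A_0^q\bullet X$.

We first choose matrices $F^q\in\mathbb R^{(n-k)\times k}$ such that

$$\sum_{q\in J}F^qM_q\ne0\quad\text{for every nonzero }(M_q)\in\mathcal M. \tag{15}$$

For a tuple in $\mathcal M_r$, the matrix obtained by stacking the $M_q$ has rank $r$. Vanishing of the sum thus imposes $r(n-k)$ independent linear conditions on $(F^q)$. Up to scaling, $\mathcal M_r$ has dimension less than $r(n-k)$. Hence almost every $(F^q)$ satisfies (15).

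Define $\bar{\mathcal A}$ by the matrices

$$\bar A^q=\begin{pmatrix}A_0^q&(F^q)^T\\ F^q&-\frac{\operatorname{trace}A^q_0}{n-k}\,I\end{pmatrix},\qquad\text{and put}\qquad G_Z=\begin{pmatrix}I_k&0\\ Z&I\end{pmatrix}.$$

The map $\bar{\mathcal A}$ is surjective and annihilates $I$. Every nearby map therefore has a positive definite matrix in its kernel.

For $(\mathcal A,Z)$ near $(\bar{\mathcal A},0)$, restrict $X\mapsto\mathcal A(G_ZXG_Z^T)$ to $\mathbb S^k$. Its coefficients $z_{qp}$ are smooth functions of $(\mathcal A,Z)$. Differentiating $\mathcal A(G_ZK_pG_Z^T)=0$ at $(\bar{\mathcal A},0)$ gives

$$\nabla_Zz_{qp}=2F^qK_p.$$

By (15), these gradients are linearly independent as $(q,p)$ ranges over the pairs with $p<q$. By the implicit function theorem, every $\mathcal A$ in an open neighborhood of $\bar{\mathcal A}$ admits a small $Z$ satisfying the equations in (14). The inequations in (14) persist by continuity.

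Lemma 4.1 now applies to $X\mapsto\mathcal A(G_ZXG_Z^T)$. The congruence $X\mapsto G_ZXG_Z^T$ carries that problem and its central path to a problem with constraint map $\mathcal A$. It preserves ranks and changes eigenvalues by bounded factors. The slow rate thus occurs for every $\mathcal A$ in a nonempty open set. ∎

### 4.3. The worst exponent for generic constraint matrices

**Theorem 4.3.** *As $n\to\infty$, the following hold.*

1. $\displaystyle\max_{0<m<t(n)}\Gamma(n,m)=\beta\sqrt n+O(1)$.
2. *If $m'=\min\{m,t(n)-m\}$ satisfies $m'/n\to\infty$, then $\Gamma(n,m)=(2+o(1))\sqrt{n-\sqrt{2m'}}$.*

*Proof of part 1.* Only the lower bound remains. Take $a=1$ and $k=2g$. Let $J$ consist of the positions in the first $g$ columns other than $(1,3),\dots,(1,g)$, together with $(j,j)$ for $g<j\le k$. Then $m=t(g)+2$.

Start from a generic map on $\mathbb S^k$. Its kernel is in general position and all its coefficients $z_{qp}$ are nonzero. By (4) and (6), its nullity on $\mathbb S(U)$ is at most $(t(\dim U)-m)_++k/2$ for every $U\subseteq\mathbb R^k$.

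Replace $z_{qp}$ by zero whenever $p<q$, obtaining a model $\mathcal A_0$. Each altered coefficient has $p\in\{(1,3),\dots,(1,g)\}$ or $q=(j,j)$ with $j>g$. The alteration therefore has rank at most $k$, and

$$\dim(\operatorname{Ker}\mathcal A_0\cap\mathbb S(U))\le(t(\dim U)-m)_++2k. \tag{16}$$

Let $\Delta_r$ be the maximum of $\sum_{q\in J}\dim(\mathcal L_q\cap\mathbb S(U))$ over the subspaces $U\subseteq\mathbb R^k$ of dimension $r$. Then $\dim\mathcal M_r\le r(k-r)+\Delta_r$. We bound the terms of this sum in two cases.

- Let $q$ lie in column $j\le g$, which contains at most $j$ members of $J$. Then $\dim\mathcal L_q\le j$. The space $\mathcal L_q\cap\mathbb S(U)$ has a basis with distinct last positions, all of the form $(1,i)$. The first columns of these matrices are independent vectors in $U$. The term is therefore at most $\min\{j,r\}$.
- Let $q=(j,j)$ with $j>g$. Applying (16) to $U\cap\mathbb R^j$ bounds the term by $(t(\min\{j,r\})-t(g))_++2k$. It is also at most $r^2$.

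For $r\ge g$, summation gives

$$\Delta_r\le\sum_{x=1}^gx^2+\sum_{x=g+1}^rx(k-x+1)+k^2=k^3\phi(r/k)+O(k^2)\le r\big(k^2/\beta^2+O(k)\big). \tag{17}$$

For $r<g$, we use $\min\{2k,r^2\}\le r\sqrt{2k}$ to get

$$\Delta_r\le r\,t(g)+gr\sqrt{2k}=r\big(k^2/8+O(k^{3/2})\big).$$

This is at most $rk^2/\beta^2$ for large $k$, because $\beta^2<8$.

Thus Lemma 4.2 applies to every large even $k$ with $k^2/\beta^2+C_0k\le n$, where $C_0$ is an absolute constant. We may take $k=\beta\sqrt n-O(1)$, and then $\Gamma(n,m)\ge k-2$.

*Proof of part 2.* By symmetry, assume that $m=m'$. Then $n-\sqrt{2m}\ge n/4$ for large $n$.

For the upper bound, let $\mathcal K$ be $\mathcal L$ or $\mathcal L^\perp$, in general position, and put $\kappa=\sqrt{2\operatorname{codim}\mathcal K}\ge\sqrt{2m}$. Fix $\varepsilon>0$. From a longest flag of mixed steps, delete the first and the last $\lceil\varepsilon\sqrt n\rceil$ members. If no step remains, then $h(\mathcal K)\le2\varepsilon\sqrt n+2$.

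Otherwise, each remaining member has $\nu,\rho\ge\varepsilon\sqrt n$. If its dimension is $k$, then (4) and (6) give $|t(k)-\kappa^2/2|\le k\sqrt n/\varepsilon$. Hence

$$|k-\kappa|\le1+2\sqrt n/\varepsilon=o(\kappa).$$

Let the remaining flag have $h$ steps and extreme dimensions $k_-$ and $k_+$. Lemma 3.5, (5) and (7) give $k_-h(h-2)/4\le k_+(n-k_-)$. Therefore

$$h(\mathcal K)\le(2+o(1))\sqrt{n-\sqrt{2m}}+2\varepsilon\sqrt n+O(1).$$

Since $\varepsilon$ is arbitrary, Lemmas 3.1 and 2.2 prove the upper bound.

For the lower bound, fix $0<\eta<1$ and now put

$$\kappa=\lfloor\sqrt{2m}\rfloor,\qquad g=\lfloor\eta\sqrt{n-\kappa}\rfloor,\qquad a=\kappa-g,\qquad k=\kappa+g.$$

Then $g\to\infty$ and $g=o(k)$. Let $J$ contain the diagonal and the earliest $m-k$ permitted off-diagonal positions. Let $P$ be the index, in our ordering, of the last of these. Then $|P-m|\le k$, so $P=t(\kappa)+O(k)$.

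The dimension of $\mathcal M$ is the number of pairs $p<q$ with $p\notin J$ and $q\in J$. Up to index $P$, the only positions outside $J$ are the forbidden positions $(1,j+1)$, of which there are at most $2g$. After index $P$, the only positions in $J$ are diagonal. Consequently,

$$\dim\mathcal M\le\sum_{j=a}^k\big(|t(j)-P|+2g\big)\le kg^2+O(kg)=(\eta^2+o(1))\,k(n-k).$$

For large $n$, all positions in the first $a$ columns belong to $J$. The leading $a\times a$ blocks of the $N=t(k)-m=O(kg)$ matrices $K_p$ can thus be chosen freely, and we choose them generically. Symmetric matrices of corank at least $u$ have codimension $t(u)$, whereas the coefficient vectors of linear combinations have $N-1$ parameters up to scaling. Hence no nontrivial combination of these blocks has corank at least $\lceil\sqrt{2N}\rceil=o(k)$.

Every nonzero matrix in the kernel therefore has rank at least $(1-o(1))k$, and $\mathcal M_r$ is empty for smaller positive $r$. Lemma 4.2 applies for large $n$ and gives $\Gamma(n,m)\ge2g-1$. Letting $\eta\uparrow1$ completes the proof. ∎

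**Remark 3.** The constant $1/8$ in Theorem 3.8 cannot be increased. In the construction for part 1, the admissible $Z$ form a manifold of codimension $\dim\mathcal M\le k^3/8+O(k^2)$, by (17) and $\phi(1)=1/8$. For each such $Z$, any $C\succeq0$ with kernel $G_Z\mathbb R^k$ may be used. Thus, on an open set of maps $\mathcal A$, the pairs $(b,C)$ with $d\ge k-2$ have codimension at most $\dim\mathcal M+t(k)+m\le k^3/8+O(k^2)$.

## 5. Concluding remarks

Exponents of order $2^{-n}$ in the identification of the optimal partition require special constraint matrices. For almost every constraint map, no choice of $b$ and $C$ satisfying the interior point condition makes the exponent smaller than $2^{-\beta\sqrt n-2}$. As a bound in $n$ alone, this is optimal up to a constant factor.

Our lower bounds hold on open sets of constraint maps, and we have not shown that they hold for Gaussian matrices with high probability. It would also be useful to bound $h(\mathcal L)$ and $h(\mathcal L^\perp)$ for structured families, since Lemma 3.1 needs no genericity assumption.
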